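# A short proof of the Vera–Rivera–Peña iteration bound for homogeneous conic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the alternative systems $Ax=0,\ x\in C$ and $-A^Ty\in C^*$. Suppose that $A$ is well-posed, and that $C$ has a known self-scaled barrier, with parameter $\nu_C$, whose Hessian is the identity at a known point. Vera, Rivera and Peña proved that a short-step primal-dual method, applied in exact arithmetic to a relaxation of the two systems, finds a strict solution to one of them in $O(\sqrt{\nu_C}\log(\nu_C\,\mathcal C(A)))$ iterations. Here $\mathcal C(A)$ is Renegar's condition number.

We give a short proof of this theorem for the same relaxation, search direction and stopping tests. The fact that the tests eventually succeed, which occupies most of the original proof, is deduced from Dikin's ellipsoid and two rank-one perturbations of $A$.

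## 1 Introduction

This note concerns the systems

$$Ax=0,\quad x\in C \tag{1}$$

and

$$-A^Ty\in C^*, \tag{2}$$

where $A\in\mathbb R^{m\times n}$, $1\le m<n$, and $C\subseteq\mathbb R^n$ is a self-scaled cone. A solution is *strict* if $x\in\operatorname{int}(C)$ or $-A^Ty\in\operatorname{int}(C^*)$, respectively.

We work throughout in the setting of Vera, Rivera and Peña [11]. Arithmetic is exact, and we are given a self-scaled barrier $f_C$ with parameter $\nu_C$, together with a point $e$ at which its Hessian is the identity. In particular, $C^*=C$. Their main result [11, Thm. 3.3] is that, for well-posed $A$, a primal-dual interior-point method finds a strict solution to (1) or (2) in $O(\sqrt{\nu_C}\log(\nu_C\,\mathcal C(A)))$ iterations. It builds on the primal relaxation of Peña and Renegar [8] and on the work of Cucker and Peña [1] for the nonnegative orthant.

The hard part of the proof in [11] is to show that, when (1) is well-posed feasible, a projection of the iterate onto $\ker A$ eventually lies inside $C$. That argument has four stages:

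- Two auxiliary barriers are constructed by partial minimization and restriction, using the theory in [7].
- Their Hessians are compared with the inradii of their domains.
- One inradius is computed from Renegar's characterization of the distance to infeasibility [9]. This gives an eigenvalue bound on the central path.
- A perturbed pair of conic programs carries the bound to a neighborhood of the path.

For the journal version [12] we rely on the account of Cucker, Peña and Roshchina [2]. That version includes a perturbation theorem for optimal values and passes through an eigenvalue bound of the same form, which [2] reuses.

We replace these four stages with one observation: *the residual $A^Ty+s$ does not change when $(y,s)$ is replaced by $(y\mp v,\ s\pm A^Tv)$.* If $A^Tv$ is short in the local norm, both new slacks lie in $C$. The residual then bounds both $\|y-v\|$ and $\|y+v\|$, and hence $\|v\|$. This gives the required eigenvalue bound at once, on or off the central path.

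The other ingredients are known. The relaxation, the algorithm and its initial point come from [11], and so does the argument for system (2). Bounding points of the central path through the distance to ill-posedness is a theme of Nunez and Freund [6]. The analysis of a single step is due to Nesterov and Todd [5]; see also [10, Sec. 3.7]. It is quoted without proof in [11], and we include a proof so that only basic properties of barriers are left to citation. We do not treat the conditioning of the Newton equations, a separate result in [11, Sec. 3.4].

Section 2 recalls the relaxation and states the key estimate, Proposition 2.2. Section 3 describes the algorithm and deduces the theorem. Section 4 proves the key estimate, and Section 5 analyzes the Nesterov–Todd step.

We close the introduction with the condition number. Vectors carry the Euclidean norm and matrices the operator norm. Put

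$$\mathcal P:=\{A: A(C)=\mathbb R^m\},\qquad \mathcal D:=\{A: A^T(\mathbb R^m)+C^*=\mathbb R^n\}.$$

Let $\rho_P(A)$ and $\rho_D(A)$ be the distances from $A$ to the complements of $\mathcal P$ and $\mathcal D$, and set

$$\rho(A):=\max\{\rho_P(A),\rho_D(A)\},\qquad \mathcal C(A):=\|A\|/\rho(A).$$

The matrix $A$ is *well-posed* when $\rho(A)>0$. The zero matrix belongs to neither set, so $\mathcal C(A)\ge1$.

We need only the following inequalities. They are the easy half of Renegar's characterization [9], in dual form.

**Proposition 1.1** *For all $x\in C$, $s\in C^*$ and $y\in\mathbb R^m$,*

$$\rho_P(A)\,\|y\|\le\|A^Ty+s\|,\qquad \rho_D(A)\,\|x\|\le\|Ax\|.$$

*Proof.* For $y\ne0$ let $A':=A-y(A^Ty+s)^T/\|y\|^2$. Then $\langle y,A'z\rangle=-\langle s,z\rangle\le0$ for all $z\in C$. Thus $y\notin A'(C)$, so $A'\notin\mathcal P$, and $\|A-A'\|=\|A^Ty+s\|/\|y\|$.

For $x\neq0$ let $A':=A-Axx^T/\|x\|^2$. Then $A'x=0$, so $\langle x,\cdot\rangle$ is nonnegative on $A'^T(\mathbb R^m)+C^*$. Thus $A'\notin\mathcal D$, and $\|A-A'\|=\|Ax\|/\|x\|$. □

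## 2 The relaxation

In [11], system (1) is relaxed to minimizing $\|Ax\|$ over $x\in C$, $\|x\|\le1$. System (2) is relaxed to minimizing $\|A^Ty+s\|$ over $s\in C^*$, $\|y\|\le1$. In conic form these are the mutually dual programs

$$\min\{\langle\vec c,\vec x\rangle:\ \mathcal A\vec x=\vec b,\ \vec x\in K\}, \tag{3}$$

$$\max\{\langle\vec b,\vec y\rangle:\ \mathcal A^T\vec y+\vec s=\vec c,\ \vec s\in K\}, \tag{4}$$

numbered (9), (10) in [11]. Here $K:=C\times\mathcal K_{n+1}\times\mathcal K_{m+1}$, where $\mathcal K_{p+1}:=\{(u,t)\in\mathbb R^p\times\mathbb R:\|u\|\le t\}$, and

$$\mathcal A:=\begin{bmatrix}A&0&0&I_m&0\\-I_n&I_n&0&0&0\\0&0&1&0&0\end{bmatrix},\qquad \vec b:=(0,0,1),\qquad \vec c:=(0,0,0,0,1).$$

The linear constraints say that

$$\vec x=(x,\,x,\,1,\,-Ax,\,\tau),\qquad \vec y=(y,\,r,\,-\eta),\qquad \vec s=(s,\,-r,\,\eta,\,-y,\,1),$$

with $r=A^Ty+s$. Every feasible triple therefore satisfies

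$$\|Ax\|\le\tau,\qquad \|A^Ty+s\|\le\eta,\qquad \langle\vec x,\vec s\rangle=\tau+\eta. \tag{5}$$

Let $f_K$ be the sum of $f_C$ and the barriers $-\ln(t^2-\|u\|^2)$ of the two second-order cones. It is self-scaled with parameter $\nu_K=\nu_C+4$, and its Hessian at $(e,0,\sqrt2,0,\sqrt2)$ is the identity.

We write $g$ and $H$ for the gradient and Hessian of a barrier, with a subscript $C$ or $K$ when needed. The local norm at $x$ and its dual are

$$\|u\|_x:=\langle u,H(x)u\rangle^{1/2},\qquad \|u\|_x^*:=\langle u,H(x)^{-1}u\rangle^{1/2}.$$

We use the following textbook facts; see [3, Ch. 2], [4, Secs. 2–3] and [10, Chs. 2–3].

**Proposition 2.1** *Let $Q$ be $C$ or $K$, let $\nu$ be the parameter of its barrier, and let $x,s\in\operatorname{int}(Q)$.*

*(a) (Dikin's ellipsoid.) If $\|u\|_x<1$, then $x+u\in\operatorname{int}(Q)$.*

*(b) For $t>0$ we have $g(tx)=g(x)/t$ and $H(tx)=H(x)/t^2$. Also $H(x)x=-g(x)$, $\langle x,g(x)\rangle=-\nu$ and $\|g(x)\|_x^*=\sqrt\nu$.*

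*(c) $-g(x)\in\operatorname{int}(Q)$ and $H(-g(x))=H(x)^{-1}$.*

*(d) If $d:=\|u\|_x<1$ and $v\neq0$, then $\|v\|_{x+u}/\|v\|_x$ and $\|v\|^*_{x+u}/\|v\|^*_x$ lie in $[1-d,\ 1/(1-d)]$, and*

$$\|g(x+u)-g(x)-H(x)u\|_x^*\le \frac{d^2}{1-d}.$$

*(e) There is a unique $w\in\operatorname{int}(Q)$, the scaling point of $x,s$, with $H(w)x=s$. It satisfies $H(w)g(s)=g(x)$ and $H(w)H(s)H(w)=H(x)$.*

Let $\mu>0$. By (b) and (c), the local norm at $-\mu g(x)$ is $\|\cdot\|_x^*/\mu$. At that point (a) reads

$$\|z+\mu g(x)\|_x^*<\mu\ \Longrightarrow\ z\in\operatorname{int}(Q). \tag{6}$$

When $A$ has full row rank and $x\in\operatorname{int}(C)$, the projection of $x$ onto $\ker A$ in the norm $\|\cdot\|_x$ is

$$\bar x:=x-H_C(x)^{-1}A^T\big(AH_C(x)^{-1}A^T\big)^{-1}Ax. \tag{7}$$

Our key estimate says that a roughly centered pair yields a strict solution once the product of its two residuals is small. It involves only the original cone $C$.

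**Proposition 2.2** *Let $x\in\operatorname{int}(C)$, $s\in\mathbb R^n$, $\mu>0$ and $0\le\beta<1$ satisfy*

$$\|s+\mu g_C(x)\|_x^*\le\beta\mu, \tag{8}$$

*and let $y\in\mathbb R^m$.*

*(a) If $\|Ax\|\,\|A^Ty+s\|<(1-\beta)\mu\,\rho_P(A)$, then $A$ has full row rank and $\bar x$ is a strict solution to (1).*

*(b) If $\|Ax\|\,\|A^Ty+s\|<(1-\beta)\mu\,\rho_D(A)$, then $y$ is a strict solution to (2).*

*Proof.* See Section 4. □

## 3 Finding a strict solution by path following

**Definition 3.1** For $\beta\in(0,1)$, the neighborhood $\mathcal N_\beta$ consists of the feasible triples $(\vec x,\vec y,\vec s)$ of (3), (4) with $\vec x,\vec s\in\operatorname{int}(K)$ and

$$\|\vec s+\mu g_K(\vec x)\|_{\vec x}^*\le\beta\mu,\qquad\text{where }\ \mu=\mu(\vec x,\vec s):=\langle\vec x,\vec s\rangle/\nu_K.$$

The following is [11, Thm. 3.3] with explicit constants.

**Theorem 3.2** *Let $C$, $f_C$ and $e$ be as in Section 1, and let $\mathcal C(A)<\infty$. The short-step primal-dual algorithm of Section 3.3, applied to (3), (4) in exact arithmetic, returns a strict solution to (1) or (2) after at most*

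$$\Big\lceil 20\sqrt{\nu_K}\,\ln\big(6\nu_K^2\,\mathcal C(A)\big)\Big\rceil=O\big(\sqrt{\nu_C}\,\log(\nu_C\,\mathcal C(A))\big)$$

*iterations.*

The next three subsections show when to stop, where to start, and how to move.

### 3.1 Strict solutions from the neighborhood

**Proposition 3.3** *Let $(\vec x,\vec y,\vec s)\in\mathcal N_\beta$ and suppose that*

$$\mu:=\mu(\vec x,\vec s)<\frac{4(1-\beta)\rho(A)}{\nu_K^2}.$$

*Then either $y$ is a strict solution to (2), or $A$ has full row rank and $\bar x$ is a strict solution to (1).*

*Proof.* Since $H_K$ is block diagonal, the first blocks $x,s$ satisfy (8). By (5),

$$\|Ax\|\,\|A^Ty+s\|\le\tau\eta\le\frac{(\tau+\eta)^2}{4}=\frac{\nu_K^2\mu^2}{4}<(1-\beta)\mu\,\rho(A).$$

So one of the two parts of Proposition 2.2 applies. □

### 3.2 The starting point

If $Ae=0$, then $e$ is a strict solution to (1). Otherwise we start from the point proposed in [11].

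**Proposition 3.4** *Suppose $Ae\ne0$ and $\beta\in(0,1)$. Put $\alpha:=(\nu_C+2)^{-1/2}$ and $\mu_0:=\alpha\|Ae\|/\beta$. Then*

$$\vec x=(\alpha e,\alpha e,1,-\alpha Ae,2\mu_0),\quad \vec y=\Big(0,\frac{\mu_0}{\alpha}e,-\frac{\mu_0}{\alpha^2}\Big),\quad \vec s=\Big(\frac{\mu_0}{\alpha}e,-\frac{\mu_0}{\alpha}e,\frac{\mu_0}{\alpha^2},0,1\Big)$$

*is a point of $\mathcal N_\beta$ with $\mu(\vec x,\vec s)=\mu_0\le\|A\|/\beta$.*

*Proof.* Proposition 2.1(b) gives $g_C(e)=-e$ and $\|e\|^2=\nu_C$. Hence $\alpha\|e\|<1$, so $\vec s\in\operatorname{int}(K)$ and $\mu_0\le\|A\|/\beta$. The linear constraints hold, and $\langle\vec x,\vec s\rangle=2\mu_0+\mu_0/\alpha^2=\nu_K\mu_0$.

The second-order cone barrier has gradient $2(u,-t)/(t^2-\|u\|^2)$, and its Hessian at $(0,1)$ is $2I$. Therefore $-\mu_0g_K(\vec s)=(\alpha e,\alpha e,1,0,2\mu_0)$, and

$$\|\vec x+\mu_0g_K(\vec s)\|_{\vec s}^*=\alpha\|Ae\|/\sqrt2\le\beta\mu_0.$$

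By (6), $\vec x\in\operatorname{int}(K)$. By Proposition 2.1(e), $H_K(w)$ is an isometry from $\|\cdot\|^*_{\vec s}$ to $\|\cdot\|^*_{\vec x}$, and it maps $\vec x+\mu_0g_K(\vec s)$ to $\vec s+\mu_0g_K(\vec x)$. So the inequality in Definition 3.1 holds. □

### 3.3 The algorithm and its iteration count

Fix $\beta:=1/20$. Given $(\vec x,\vec y,\vec s)\in\mathcal N_\beta$, let $w$ be the scaling point of $\vec x,\vec s$, and put $\mu^+:=(1-\beta/\sqrt{\nu_K})\,\mu(\vec x,\vec s)$. The *Nesterov–Todd step* adds to $(\vec x,\vec y,\vec s)$ the solution of

$$H_K(w)\Delta\vec x+\Delta\vec s=-(\vec s+\mu^+g_K(\vec x)),\qquad \mathcal A\Delta\vec x=0,\qquad \mathcal A^T\Delta\vec y+\Delta\vec s=0. \tag{9}$$

This solution exists and is unique, because $\mathcal A$ has full row rank and $H_K(w)$ is positive definite.

**Proposition 3.5** *For $\beta=1/20$, the Nesterov–Todd step takes a point of $\mathcal N_\beta$ to a point $(\vec x^+,\vec y^+,\vec s^+)\in\mathcal N_\beta$ with $\mu(\vec x^+,\vec s^+)=\mu^+$.*

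*Proof.* See Section 5. □

**Algorithm.**

1. If $Ae=0$, return $e$. Otherwise start at the point of Proposition 3.4.
2. If $-A^Ty\in\operatorname{int}(C)$, return $y$.
3. If $A$ has full row rank and the point $\bar x$ in (7) lies in $\operatorname{int}(C)$, return $\bar x$.
4. Take a Nesterov–Todd step and go to 2.

*Proof of Theorem 3.2.* Any output is a strict solution. By Propositions 3.4 and 3.5, the iterate after $k$ steps lies in $\mathcal N_{1/20}$ and has

$$\mu\le20\,\|A\|\exp\Big(-\frac{k}{20\sqrt{\nu_K}}\Big).$$

If $k\ge20\sqrt{\nu_K}\ln(6\nu_K^2\,\mathcal C(A))$, this is at most $\frac{10}{3}\rho(A)/\nu_K^2$. Since $\frac{10}{3}<4(1-\beta)$, Proposition 3.3 shows that the algorithm stops in step 2 or step 3. □

**Remark 3.6** The neighborhood in [11] is defined by $\|\vec s+\mu g_K(\vec x)\|_{\vec s}\le\beta$, for some $\beta<1/2$. By Proposition 2.1(d), it is contained in our $\mathcal N_{\beta/(1-\beta)}$. So Proposition 3.3 also supplies the stopping argument for every choice of constants allowed in [11].

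## 4 Proof of Proposition 2.2

Put $r:=A^Ty+s$ and $\gamma:=(1-\beta)\mu$. By (8), the triangle inequality and (6),

$$\|u\|_x^*<\gamma\ \Longrightarrow\ s+u\in\operatorname{int}(C). \tag{10}$$

Since $C$ is closed, $s+u\in C$ also when $\|u\|_x^*=\gamma$.

### 4.1 Proof of part (a)

The hypothesis forces $\rho_P(A)>0$. Thus $A\in\mathcal P$, and $A$ has full row rank. We claim that

$$\gamma\,\rho_P(A)\,\|v\|\le\|r\|\,\|A^Tv\|_x^*\qquad\text{for all }v\in\mathbb R^m. \tag{11}$$

We may assume that $v\ne0$ and, after scaling, that $\|A^Tv\|_x^*=\gamma$. Then

$$s\pm A^Tv\in C\qquad\text{and}\qquad A^T(y\mp v)+(s\pm A^Tv)=r.$$

Proposition 1.1 gives $\rho_P(A)\|y\mp v\|\le\|r\|$ for both signs. As $2\|v\|\le\|y+v\|+\|y-v\|$, we get $\rho_P(A)\|v\|\le\|r\|$, which is (11).

Now take $v:=(AH_C(x)^{-1}A^T)^{-1}Ax$, and let $d:=\|\bar x-x\|_x=\|A^Tv\|_x^*$. By (11),

$$d^2=\langle Ax,v\rangle\le\|Ax\|\,\|v\|\le\frac{\|Ax\|\,\|r\|}{\gamma\,\rho_P(A)}\;d.$$

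The fraction is less than $1$ by hypothesis, so $d<1$. Hence $\bar x\in\operatorname{int}(C)$ by Proposition 2.1(a), and $A\bar x=0$ by (7). □

**Remark 4.1** On $\mathcal N_\beta$ we have $\|r\|\le\nu_K\mu$, so (11) gives

$$\lambda_{\min}\big(AH_C(x)^{-1}A^T\big)\ge\Big(\frac{(1-\beta)\rho_P(A)}{\nu_K}\Big)^2.$$

This takes the place of the eigenvalue bounds in [11, Thms. 4.1 and 5.3].

### 4.2 Proof of part (b)

This is the argument of [11], in our notation. If $\|u\|_x\le1$, then $x\pm u\in C=C^*$. Hence $\langle x+u,x-u\rangle\ge0$, that is, $\|u\|\le\|x\|$. Together with Proposition 1.1, this gives

$$\|r\|_x^*=\max_{\|u\|_x\le1}\langle r,u\rangle\le\|r\|\,\|x\|\le\frac{\|r\|\,\|Ax\|}{\rho_D(A)}<\gamma.$$

By (10), $-A^Ty=s-r\in\operatorname{int}(C)$. □

## 5 Proof of Proposition 3.5

This section is standard and uses no special structure of (3), (4). We drop the arrows and the subscript $K$, and write $\mu:=\mu(x,s)$ and $B:=H(w)$.

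The last two equations in (9) preserve the linear constraints and give $\langle\Delta x,\Delta s\rangle=0$. Take the inner product of the first equation with $x$, and use $Bx=s$ and $\langle x,g(x)\rangle=-\nu$. This yields $\langle x^+,s^+\rangle=\nu\mu^+$.

Next we compare $B$ with $\mu^+H(x)$. Since $\mu^+\ge\frac{19}{20}\mu$,

$$\|s+\mu^+g(x)\|_x^*\le\beta\mu+(\mu-\mu^+)\sqrt\nu=\frac{\mu}{10}\le\frac{\mu^+}{9}. \tag{12}$$

So $s$ is within distance $1/9$ of $-\mu^+g(x)$ in the local norm at the latter point. By Proposition 2.1(d), the norms $\|\cdot\|_s$ and $\|\cdot\|_x^*/\mu^+$ agree to within a factor $9/8$. By Proposition 2.1(e), $\|Bu\|_s=\|u\|_x$. Therefore

$$\tfrac89\|u\|_x\le\|Bu\|_x^*/\mu^+\le\tfrac98\|u\|_x\qquad\text{for all }u.$$

Thus the symmetric positive definite matrix $H(x)^{-1/2}BH(x)^{-1/2}/\mu^+$ has its eigenvalues in $[\frac89,\frac98]$. Consequently, for all $u$,

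$$\langle u,Bu\rangle\ge\tfrac89\mu^+\|u\|_x^2,\qquad \|(\mu^+H(x)-B)u\|_x^*\le\tfrac18\mu^+\|u\|_x. \tag{13}$$

The inner product of the first equation in (9) with $\Delta x$ gives $\langle\Delta x,B\Delta x\rangle=-\langle\Delta x,\,s+\mu^+g(x)\rangle$. By (12) and (13), $\|\Delta x\|_x\le\frac18$, so $x^+\in\operatorname{int}(K)$.

The same equation gives $s^+=-\mu^+g(x)-B\Delta x$. Hence

$$s^++\mu^+g(x^+)=\mu^+\big(g(x^+)-g(x)-H(x)\Delta x\big)+(\mu^+H(x)-B)\Delta x.$$

By Proposition 2.1(d) and (13),

$$\|s^++\mu^+g(x^+)\|_{x^+}^*\le\frac87\Big(\frac1{56}+\frac1{64}\Big)\mu^+<\frac{\mu^+}{20}.$$

Finally, (6) gives $s^+\in\operatorname{int}(K)$, so the new point lies in $\mathcal N_{1/20}$. □
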